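# Two-Bump Activation Functions: The Vanishing-Regularization Limit of Activation Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—What becomes of the optimal activation of a frozen network when the penalty on changing it is lifted? We answer this for cross-entropy with an $H^2$ penalty of strength $\lambda\to0$. Take a network with at least two hidden layers, non-increasing widths, generic weights and a bounded base activation. To leading order, every optimal activation is one positive and one negative multiple of the bump $(1+|u|)e^{-|u|}$. The two heights depend on the read-out matrix alone, and not on the inputs, the labels or the other weights. With two classes the heights are equal, and all knots of the last hidden layer condense onto the two peaks. For two hidden layers and a sigmoidal base we also find the next order: the bumps escape to distance of order $\log\log(1/\lambda)$, the data survive in a remainder of exactly that size, and new inputs are classified by a winner-take-all rule. Finally, we construct locally optimal activations that are longer chains of bumps with alternating signs. A balanced two-class problem with $n$ samples and last hidden width $m$ has at least $2((nm/2)!)^2$ of them at every small $\lambda$.**

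***Index Terms*—activation functions, self-consistent splines, regularization paths, margin maximization, neural collapse, multibump solutions**

## I. Introduction

Recent work [1] selects the activation of a network with frozen weights by minimizing empirical risk plus $\frac\lambda2\|\sigma-\sigma_{\rm base}\|_{H^2}^2$. It shows that each critical point is *self-consistent*: the correction to $\sigma_{\rm base}$ is a spline with knots at the pre-activations that it generates. It then analyzes large $\lambda$, where the correction is small. There can be a knot for every sample and every neuron, and the knots are known only implicitly, so the shape of the spline is left undetermined.

We ask what that shape is as $\lambda\to0$. One might expect an ever more intricate lookup table for the training labels. In fact the activation forgets the data. For two classes, every global minimizer satisfies

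$$\sigma_\lambda=\sigma_{\rm base}+\frac{\log(1/\lambda)}{\|w\|_1}\Big(\phi(\cdot-p)-\phi(\cdot-q)+o(1)\Big),\qquad \phi(u)=(1+|u|)e^{-|u|}.\tag{1}$$

Here $w$ is the difference of the two read-out rows, $|p-q|\to\infty$, and the error is measured in $H^2$.

The cause is that the activation is shared. A large margin requires large values of $\sigma$ in the last hidden layer. Once paid for, a large value can serve every neuron and every sample. The earlier layers need only steer each pre-activation to the place where that value is available, and steering turns out to be much cheaper than height.

*a) Contributions:*

1) **The limit shape (§III).** For any number of classes, all minimizers are close to a two-bump function whose heights solve a planar convex problem (Theorem 6). The limiting normalized margin is the same for true and for shuffled labels (Corollary 7).
2) **Condensation of the knots (§IV).** For two classes, the last hidden layer collapses to a binary code at an explicit rate (Theorem 8). An approximate form of (1) holds for ReLU and GELU bases (Proposition 9).
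3) **The next order (§V).** For two hidden layers we determine the positions of the bumps, the remainder, and the decision rule (Theorem 11, Corollary 12). This shows that the remainder bound for sigmoidal bases is sharp.
4) **Factorial multiplicity (§VI).** Every admissible alternating pattern of bumps is realized by a local minimizer (Theorem 13, Corollary 14). The experiments in [1] found a single solution at each $\lambda$ tested, and left open whether multiplicity occurs.

*b) Relation to prior work:* The closest work is [1], from which we take the functional and its Euler–Lagrange equation. Representer theorems for learned activations [15] and for composed kernel machines [4], [6] also give finite expansions, without identifying the limiting shape.

Weak regularization selects maximum-margin solutions in linear and homogeneous models [12], [16], and we borrow the comparison argument used there. Gradient methods obey related laws for homogeneous [9] and nearly homogeneous networks [5]. These theories describe a limiting direction. Here there need not be one: when both bumps escape, the normalized minimizer tends weakly to zero.

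Condensation is a form of neural collapse [11]. Our lower bound treats the last hidden features as free variables, as in [7], [10]. Súkeník, Lampert and Mondelli [14] justify such a reduction for residual networks and transformers by moving the features at negligible cost as depth tends to infinity. Our upper bound has the same outline, but it works at fixed depth and we compute its exact cost. Collapse has also been proved for a relaxed kernel-learning problem [3], and binary codes have been observed under a penalty on the features [13]. Two further methods are classical: §V is an asymptotic development in the sense of [2], and §VI minimizes within a class of prescribed oscillation, as is done for fourth-order equations in [8].

*c) Organization:* §II fixes the setting and states three lemmas. §III–§VI contain the results, and §VII discusses their scope. Appendix A has the proofs, apart from those for §V, which are in Appendix B.

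## II. Preliminaries

The network has $h_0=x$, $z_\ell=W_\ell h_{\ell-1}+b_\ell\in\mathbb R^{d_\ell}$ and $h_\ell=\sigma(z_\ell)$ for $\ell<L$. Its logits are $W_Lh_{L-1}+b_L$. Put $m=d_{L-1}$. For a training set $(x_i,y_i)_{i\le n}$, write $z_{ij}=z^j_{L-1}(x_i)$ for the *last-layer knots*, $h_{ij}=\sigma(z_{ij})$ for their values, and $h_{i\cdot}=(h_{ij})_{j\le m}$.

As in [1], $\sigma=\sigma_{\rm base}+s$ with $s\in H^2(\mathbb R)$, the empirical risk is $\mathcal L$, and

$$J_\lambda(s)=\mathcal L(\sigma_{\rm base}+s)+\frac\lambda2\|s\|^2,\qquad \|s\|^2=\int_{\mathbb R}(s-s'')^2 .\tag{2}$$

The Green's function of $(1-\partial^2)^2$ is $G=\phi/4$. With $\phi_p=\phi(\cdot-p)$, we have [1, Lemma 2]

$$\langle s,\phi_p\rangle=4s(p),\qquad \|s\|_\infty\le\tfrac12\|s\|,\qquad\|s'\|_\infty\le\tfrac12\|s\|.\tag{3}$$

The critical points of $J_\lambda$ are the solutions of $s=-\lambda^{-1}G*\bar\mu_\sigma$, where $\bar\mu_\sigma$ is the atomic measure representing the derivative of $\mathcal L$ at $\sigma$ [1, Theorem 6]. Every local minimizer is therefore self-consistent. An unqualified "minimizer" is a global one.

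**Assumption 1.** (i) $L\ge3$, and $W_2,\dots,W_L$ have full row rank. (ii) The $nd_1$ first-layer knots $z_1^j(x_i)$ are distinct. (iii) The loss is softmax cross-entropy, and each of the $d_L\ge2$ classes occurs in the data. (iv) $\sigma_{\rm base}$ is $C^1$, bounded, and has bounded derivative.

For distinct inputs and $d_1\ge\dots\ge d_L$, the rank and distinctness conditions hold for almost all weights and biases. Part (iv) is the standing hypothesis $\sigma_{\rm base}\in C^1_b$ of [1].

Let $\sigma_+=\sup\sigma_{\rm base}$ and $\sigma_-=\inf\sigma_{\rm base}$. Call the base *sigmoidal* if neither bound is attained and $|\sigma_{\rm base}(\pm u)-\sigma_\pm|\le Ce^{-u}$ for $u\ge0$. Examples are tanh, the logistic function and erf. Set

$$T=\log(1/\lambda),\qquad \tau=\log T,\qquad E=\begin{cases}\tau&\text{for a sigmoidal base,}\\ \sqrt T&\text{otherwise.}\end{cases}$$

Throughout, $\lambda$ is sufficiently small and limits are taken as $\lambda\to0$. Constants $c,C>0$ may depend on the network and the data, but not on $\lambda$ or on the choice of minimizer.

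The first lemma splits the penalty into the price of the range of $s$ and a nonnegative excess.

**Lemma 2** (Energy identity)**.** *For $s\in H^2$ let $a=(a_+,a_-)=(\sup s,-\inf s)\in[0,\infty)^2$. Let $p$ be a maximum point and $q$ a minimum point of $s$, chosen arbitrarily if the corresponding height is zero. Then $r=s-a_+\phi_p+a_-\phi_q$ satisfies*

$$\|s\|^2=4|a|^2+\|r\|^2+8a_+a_-\phi(p-q).\tag{4}$$

We use $a,p,q,r$ in this sense for every minimizer. The second lemma says that each excursion of $s$ from zero is charged separately.

**Lemma 3** (Nodal inequality)**.** *Let $s\in H^2$, let $I$ be a component of $\{s\ne0\}$, and let $u\in I$. With $d=\operatorname{dist}(u,\mathbb R\setminus I)$,*

$$4s(u)^2\le\big(1-\tfrac12e^{-2d}\big)\int_I(s-s'')^2 .$$

The third bounds the cost of steering by the distance travelled, whatever the height of the destination.

**Lemma 4** (Routing)**.** *There are a compact interval $U$ and a constant $C$ with the following property. Let $Y\ge1$, let $t\in[-Y,Y]^{n\times m}$, and let $\sigma_0$ be continuous on $\mathbb R$ with $|\sigma_0|\le Y$ on $U$. Then there is a smooth $\eta$, supported in $U$, with $\|\eta\|\le CY$, such that under the activation $\sigma_0+\eta$:*

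- *$h_{ij}=\sigma_0(t_{ij})$ for all $i,j$;*
- *$z_{ij}=t_{ij}$ whenever $t_{ij}\notin U$.*

## III. The Two-Bump Theorem

Let $v_y$ be the row of $W_L$ for class $y$. Define the margin of a feature vector, and the best margin that a given range of values allows to all classes:

$$M_y(h)=\min_{y'\ne y}(v_y-v_{y'})\cdot h,\qquad \Gamma(a)=\min_y\ \max_{h\in[-a_-,a_+]^m}M_y(h).\tag{5}$$

The function $\Gamma$ is continuous, concave and positively homogeneous on $[0,\infty)^2$. Since $W_L$ is onto, the closed convex set $\{\Gamma\ge1\}$ is nonempty. Let $a^\star$ be its point of least Euclidean norm. Then $\Gamma(a^\star)=1$, and **$a^\star$ depends only on $W_L$**.

At finite $\lambda$ we compare $J_\lambda$ with a problem in two variables. Writing CE for the loss, put

$$\Lambda(a)=\frac1n\sum_i\ \min_{h\in[\sigma_--a_-,\,\sigma_++a_+]^m}\mathrm{CE}(W_Lh+b_L,y_i),\qquad j_\lambda=\min_{a\ge0}\big(\Lambda(a)+2\lambda|a|^2\big).\tag{6}$$

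**Lemma 5** (The reduced problem)**.** *The function $\Lambda$ is convex. The minimum $j_\lambda$ is attained at a unique point $a^\lambda$, and $a^\lambda/T\to a^\star$. Moreover $j_\lambda\le C\lambda T^2$.*

**Theorem 6** (Two bumps)**.** *Under Assumption 1, every minimizer $s=a_+\phi_p-a_-\phi_q+r$ of $J_\lambda$ satisfies*

$$\|r\|^2+8a_+a_-\phi(p-q)+4|a-a^\lambda|^2\ \le\ \frac2\lambda\big(\min J_\lambda-j_\lambda\big)\ \le\ CE^2.\tag{7}$$

*Consequently*

$$\big\|\,s/T-a^\star_+\phi_p+a^\star_-\phi_q\,\big\|\to0 .$$

*If both entries of $a^\star$ are positive, then $|p-q|\ge2\log(T/E)-C\to\infty$.*

Thus a spline with a knot for every sample and neuron approaches a spline with at most two. For a sigmoidal base, the remainder is only logarithmic in the height of the bumps.

**Corollary 7** (The margin does not see the labels)**.** *For every choice of minimizers,*

$$\frac{\min_iM_{y_i}(h_{i\cdot})}{\|s\|}\to\frac1{2|a^\star|}.$$

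Shuffling the labels, or replacing the inputs by noise, leaves this limit unchanged.

## IV. Condensation of the Knots

In §IV and §V there are two classes, labelled $\pm1$, and $w=v_{+1}-v_{-1}$ has no zero entry. Let $\omega_+$ and $\omega_-$ be the sums of $|w_j|$ over the positive and the negative entries. Then

$$\Gamma(a)=\min(\omega_+a_++\omega_-a_-,\ \omega_-a_++\omega_+a_-).$$

Adding the two constraints in $\Gamma\ge1$ gives $a_++a_-\ge2/\|w\|_1$. The least-norm point of this half-plane satisfies both constraints. Hence $a^\star=(1,1)/\|w\|_1$, which proves (1).

Write $\epsilon_{ij}=y_i\operatorname{sgn}w_j$ for the direction in which neuron $j$ helps sample $i$.

**Theorem 8** (Binary collapse)**.** *For every minimizer,*

$$\begin{aligned}\epsilon_{ij}=+1:&\quad |z_{ij}-p|\le CE/T,\qquad |h_{ij}-(\sigma_++a_+)|\le CE^2/T,\\ \epsilon_{ij}=-1:&\quad |z_{ij}-q|\le CE/T,\qquad |h_{ij}-(\sigma_--a_-)|\le CE^2/T.\end{aligned}$$

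*For a sigmoidal base, $p\to+\infty$ and $q\to-\infty$.*

The two classes end at opposite vertices of a cube. For a sigmoidal base the cube has side of order $T$, while the diameter of each class tends to zero without rescaling.

An unbounded base can supply part of the margin itself. It cannot do so for two nearby inputs with different labels, and one such pair is enough to force the shape.

**Proposition 9** (Lipschitz bases)**.** *Let $L=3$, and replace Assumption 1(iv) by the requirement that $\sigma_{\rm base}$ be Lipschitz. Put*

$$\kappa=\operatorname{Lip}(\sigma_{\rm base})\,\|W_2\|_\infty\|W_1\|_\infty\min_{y_i\ne y_{i'}}\|x_i-x_{i'}\|_\infty,$$

*where $\|W\|_\infty$ is the largest absolute row sum. For every choice of minimizers,*

$$\limsup_{\lambda\to0}\ \inf_{p,q}\Big\|\frac{\|w\|_1}{T}s-\phi_p+\phi_q\Big\|^2\le8\sqrt2\,\kappa .$$

## V. The Second-Order Problem

Now let $L=3$ and let the base be sigmoidal. Two effects locate the bumps. Steering a knot to a distant bump is expensive. A bump closer than about $\tau$, however, swamps the first-layer knots with its exponential tail.

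For continuous $f$, let $\mathsf Sf\in\mathbb R^{n\times m}$ be the array with $i$th row $W_2f(z_1(x_i))$. By Assumption 1, $\mathsf S$ maps $C_c^\infty(\mathbb R)$ onto $\mathbb R^{n\times m}$. Let $\mathbf 1^\pm$ be the indicator array of $\{\epsilon_{ij}=\pm1\}$. We assume that

$$\mathbf 1^+,\quad\mathbf 1^-,\quad\mathsf Se^{u},\quad\mathsf Se^{-u}\quad\text{are linearly independent.}\tag{8}$$

The limit problem, over $\rho\in H^2$ and real numbers $P,Q,A,B$, is

$$\mathcal E=\min\|\rho\|^2\quad\text{subject to}\quad\begin{cases}\mathsf S(\rho+Ae^u-Be^{-u})=P\mathbf 1^+-Q\mathbf 1^-,\\ P,Q\ge1,\qquad A,B\ge0,\\ A(P-1)=B(Q-1)=0.\end{cases}\tag{9}$$

Here $P$ and $-Q$ are the bump positions in units of $\tau$, and $Ae^u$ and $-Be^{-u}$ are their tails. The last line says that a tail is felt only when its bump is as close as it can be.

**Lemma 10.** *If some class has at least three samples, then (8) holds for almost every $W_2$. Under (8), $\mathcal E>0$, problem (9) has between one and four solutions, and each has $\min(P,Q)=1$.*

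**Theorem 11** (Positions and remainder)**.** *Under (8),*

$$\min J_\lambda=j_\lambda+\tfrac\lambda2\,(\mathcal E+o(1))\,\tau^2 .$$

*Every sequence of minimizers with $\lambda\to0$ has a subsequence along which, for some solution of (9),*

$$p/\tau\to P,\qquad q/\tau\to-Q,\qquad r/\tau\to\rho\ \text{ in }H^2,$$

*and $s/\tau\to f:=\rho+Ae^u-Be^{-u}$ locally uniformly. In particular,*

$$\|r\|\sim\sqrt{\mathcal E}\,\log\log(1/\lambda),\qquad \min(p,|q|)\sim\log\log(1/\lambda).$$

The function $f$ is where the data are stored, and it governs predictions at new inputs. For any input $x$ put $\zeta(x)=W_2f(W_1x+b_1)$. Give the pair $(j,+)$ the distance $|\zeta_j(x)-P|$ and the vote $\operatorname{sgn}w_j$. Give $(j,-)$ the distance $|\zeta_j(x)+Q|$ and the opposite vote. Let $\delta(x)$ be the least of these $2m$ distances.

**Corollary 12** (Winner takes all)**.** *Suppose that $\delta(x)<1$ and that all pairs at distance $\delta(x)$ cast the same vote $y$. Along the subsequence of Theorem 11, the logit of class $+1$ minus that of class $-1$ at $x$ equals*

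$$y\,T^{\,1-\delta(x)+o(1)} .$$

The hypothesis holds on an open set containing all training inputs. There, the one neuron nearest to a peak overrules all the others, regardless of the magnitudes $|w_j|$.

## VI. The Alternating Chains

We return to Assumption 1, with any depth and any number of classes. Two positive bumps would be cheaper if merged. A negative bump between them blocks the merger, and this produces local minimizers.

A *pattern* is an ordered partition $(C_1,\dots,C_K)$ of the pairs $(i,j)$ into nonempty blocks, together with alternating signs $\epsilon_1,\dots,\epsilon_K$. For $\xi\in\mathbb R^{n\times m}$ let $\beta_k(\xi)=\max_{(i,j)\in C_k}|\xi_{ij}|$. Consider the convex program

$$\min|\beta(\xi)|^2\quad\text{subject to}\quad\epsilon_k\xi_{ij}\ge0\ \text{ on }C_k,\qquad M_{y_i}(\xi_{i\cdot})\ge1\ \text{ for all }i.\tag{10}$$

The pattern is *admissible* if (10) is feasible and no solution has a zero entry. All solutions share one vector $\beta$, because each $\beta_k$ is convex and nonnegative and $|\cdot|^2$ is strictly convex.

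**Theorem 13** (Every admissible pattern is realized)**.** *For each admissible pattern and all small $\lambda$, the functional $J_\lambda$ has a local minimizer $s$ with zero training error such that*

$$\Big\|\frac sT-\sum_{k=1}^K\epsilon_k\beta_k\phi_{p_k}\Big\|\to0,\qquad p_{k+1}-p_k\to\infty,$$

*where $p_k$ is one of the knots indexed by $C_k$. Different patterns give different local minimizers.*

**Corollary 14** (Factorially many self-consistent activations)**.** *Suppose there are two classes and $w$ has no zero entry. If the classes have equal size, then for all small $\lambda$ there are at least*

$$2\,\big((nm/2)!\big)^2$$

*local minimizers. For arbitrary class sizes there are at least $2((nm_0)!)^2$, provided $w$ has at least $m_0\ge1$ entries of each sign.*

## VII. Discussion

*a) What the limit shows:* The optimal activation separates into scales. At height $\log(1/\lambda)$ its shape is set by the Green's function and the read-out. In the setting of §V, the training set first enters the shape at height $\log\log(1/\lambda)$. A second hidden layer is essential. With one hidden layer the knots cannot move, and (2) is a convex kernel classifier.

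*b) Limitations:* The training set is fixed as $\lambda\to0$. The constant in Lemma 4 grows as first-layer knots crowd together, so the regime may begin at extremely small $\lambda$. We report no experiments and do not locate the first bifurcation. Collapse and the factorial count are proved for two classes. For unbounded bases, including the GELU used in the experiments of [1], we have only Proposition 9, which is informative when $\kappa$ is small. Expanding widths are not covered, and we do not know which local minimizer gradient descent selects.

## Appendix A: Proofs

Two facts are used repeatedly.

First, weak convergence in $H^2$ implies locally uniform convergence, by (3) and Arzelà–Ascoli. By induction over the layers, all pre-activations and hidden states on the training set then converge. So for any continuous base, $J_\lambda$ is coercive and weakly sequentially lower semicontinuous. It attains its minimum on every nonempty weakly sequentially closed set.

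Second, the definition of cross-entropy gives

$$\log\big(1+e^{-C-M_y(h)}\big)\le\mathrm{CE}(W_Lh+b_L,y)\le Ce^{-M_y(h)}.\tag{11}$$

In particular,

$$\mathcal L=O(\lambda T^2)\quad\Longrightarrow\quad M_{y_i}(h_{i\cdot})\ge T-2\tau-C\ \text{ for all }i.\tag{12}$$

*Proof of Lemma 2.* Since $s$ vanishes at infinity, $a_\pm\ge0$, and a nonzero height is attained. Let $g=a_+\phi_p-a_-\phi_q$. By (3), $\langle s,g\rangle=4|a|^2$ and $\|g\|^2=4|a|^2-8a_+a_-\phi(p-q)$. Expanding $\|s-g\|^2$ gives (4). □

*Proof of Lemma 3.* We may assume $s>0$ on $I$. Let $g=s-s''$ and $\bar s=\frac12e^{-|\cdot|}*(|g|1_I)$. Then $\bar s\in H^2$, $\bar s\ge0$ and $\bar s-\bar s''=|g|1_I$.

At a finite endpoint of $I$ we have $s=0\le\bar s$, so $\eta=(s-\bar s)^+1_I$ belongs to $H^1(\mathbb R)$. Testing the equation for $s-\bar s$ against $\eta$ gives

$$\int(\eta^2+\eta'^2)=\int_I(g-|g|)\eta\le0.$$

Hence $s\le\bar s$ on $I$. By Cauchy–Schwarz,

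$$4s(u)^2\le\int_Ie^{-2|u-t|}\,dt\int_Ig^2.$$

The first integral is at most $1-\frac12e^{-2d}$. □

*Proof of Lemma 4.* Choose $Z$ with all first-layer knots in $(-Z,Z)$, and let $U=[-Z,Z+1]$. Fix $\chi\in C_c^\infty((Z,Z+1))$ taking both values $\pm1$. Fix right inverses $W_\ell^\dagger$ for $2\le\ell\le L-1$. There is $C_1\ge1$, independent of $Y\ge1$, such that

$$\|z\|_\infty\le Y+Z+1\quad\Longrightarrow\quad\|W_\ell^\dagger(z-b_\ell)\|_\infty\le C_1Y.$$

The function $\sigma_1=\sigma_0+(C_1+1)Y\chi$ takes every value of $[-C_1Y,C_1Y]$ on $[Z,Z+1]$.

For each sample we prescribe the forward pass in reverse. Put $z_{ij}=t_{ij}$ if $t_{ij}\notin U$. Otherwise choose $z_{ij}\in[Z,Z+1]$ with $\sigma_1(z_{ij})=\sigma_0(t_{ij})$. Given $z_\ell$ with $\ell\ge2$, put $h_{\ell-1}=W_\ell^\dagger(z_\ell-b_\ell)$. If $\ell\ge3$, choose $z_{\ell-1}$ with entries in $[Z,Z+1]$ and $\sigma_1(z_{\ell-1})=h_{\ell-1}$, and continue.

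This ends with prescribed values $h_1^j(x_i)=O(Y)$ at the first-layer knots. For each such knot, fix a function in $C_c^\infty((-Z,Z))$ equal to $1$ there and $0$ at the other first-layer knots. Adding a combination of these to $\sigma_1$, with coefficients $O(Y)$, achieves the prescribed values. No value used by a later layer is changed. □

*Proof of Lemma 5.* Each summand of $\Lambda$ is the minimum over $h$ of a convex function under constraints that are jointly linear in $(a,h)$. So $\Lambda$ is convex and continuous, and $a^\lambda$ exists and is unique.

The boxes in (5) and (6) are at bounded Hausdorff distance, $M_y$ is Lipschitz, and the maxima in (5) are nonnegative. Every class occurs, so (11) gives

$$ce^{-\Gamma(a)}\le\Lambda(a)\le Ce^{-\Gamma(a)}.$$

Testing with $Ta^\star$ yields $j_\lambda\le C\lambda+2\lambda T^2|a^\star|^2$. Therefore $|a^\lambda|^2\le T^2|a^\star|^2+C$ and $\Gamma(a^\lambda)\ge T-2\tau-C$. Every limit point of $a^\lambda/T$ lies in $\{\Gamma\ge1\}$ and has norm at most $|a^\star|$, so it equals $a^\star$. □

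*Proof of Theorem 6. Lower bound.* All values of $\sigma_{\rm base}+s$ lie in $[\sigma_--a_-,\sigma_++a_+]$, so $\mathcal L\ge\Lambda(a)$. Strong convexity gives

$$\Lambda(a)+2\lambda|a|^2\ge j_\lambda+2\lambda|a-a^\lambda|^2.$$

Together with (4), this is the first inequality of (7).

*Upper bound.* Given $\tilde p,\tilde q$ with $\phi(\tilde p-\tilde q)\le\frac12$, define $g=\tilde a_+\phi_{\tilde p}-\tilde a_-\phi_{\tilde q}$ by

$$(\sigma_{\rm base}+g)(\tilde p)=\sigma_++a_+^\lambda,\qquad(\sigma_{\rm base}+g)(\tilde q)=\sigma_--a_-^\lambda.\tag{13}$$

Put

$$\nu=\big(\sigma_+-\sigma_{\rm base}(\tilde p)\big)+\big(\sigma_{\rm base}(\tilde q)-\sigma_-\big)+T\phi(\tilde p-\tilde q).$$

The $2\times2$ system (13) has a uniformly bounded inverse, and $a^\lambda$ solves it up to an error $O(\nu)$. Since $\nu=O(T)$ and $|a^\lambda|=O(T)$,

$$|\tilde a-a^\lambda|\le C\nu,\qquad\|g\|^2\le4|a^\lambda|^2+CT\nu.\tag{14}$$

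Take $\tilde p=-\tilde q=2\tau$. Then $\nu=O(1)$ in general and $\nu=O(T^{-2})$ for a sigmoidal base. Also $g$ is uniformly bounded on $U$.

On $[\tilde q,\tilde p]$, the function $\sigma_0=\sigma_{\rm base}+g$ takes every value between the two in (13). So there are $t_{ij}\in[\tilde q,\tilde p]$ for which the features $\sigma_0(t_{ij})$ attain the minima defining $\Lambda(a^\lambda)$. Lemma 4 supplies $\eta$ with $\|\eta\|\le C\tau$ and $\mathcal L(\sigma_0+\eta)=\Lambda(a^\lambda)$. As $\eta$ vanishes at $\tilde p$ and $\tilde q$, it is orthogonal to $g$. Thus

$$J_\lambda(g+\eta)\le j_\lambda+C\lambda(T\nu+\tau^2)\le j_\lambda+C\lambda E^2,$$

which completes (7). The remaining claims follow from Lemma 5, from $E=o(T)$, and from $e^{-|p-q|}\le\phi(p-q)$. □

*Proof of Corollary 7.* By (4) and (7), $\|s\|/T\to2|a^\star|$. The least margin is at least $T-2\tau-C$ by (12). It is at most $\Gamma(a)+C=T+o(T)$. □

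*Proof of Theorem 8.* The loss of a sample is $\psi(t)=\log(1+e^{-t})$, where $t$ is its correct logit minus the other one. Over the box in (6), the largest possible values of $t$ for the two classes are

$$t_\pm(a)=\omega_\pm a_++\omega_\mp a_-+\text{const}.$$

Hence $\Lambda(a)=\sum_\pm\pi_\pm\psi(t_\pm(a))$, where $\pi_\pm$ are the class frequencies.

Let $\gamma_\pm=-\pi_\pm\psi'(t_\pm(a^\lambda))>0$. Both entries of $a^\lambda$ are positive, so stationarity gives

$$\gamma_+(\omega_+,\omega_-)+\gamma_-(\omega_-,\omega_+)=4\lambda a^\lambda .$$

If $\omega_+\ne\omega_-$, solving this system gives $\gamma_\pm/(\lambda T)\to4/\|w\|_1^2$. If $\omega_+=\omega_-$, then $\gamma_++\gamma_-\ge c\lambda T$, and $\gamma_+/\gamma_-$ is bounded above and below because $t_+-t_-$ is constant. In both cases $\gamma_\pm\ge c\lambda T$.

For a minimizer $s$, let $\Delta_{ij}\ge0$ be the distance from $h_{ij}$ to the endpoint assigned to it in the theorem. Sample $i$ has $t=t_{y_i}(a)-\sum_j|w_j|\Delta_{ij}$. Bounding $\psi$ below by its tangent at $t_{y_i}(a^\lambda)$ and averaging over $i$,

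$$\mathcal L\ge\Lambda(a^\lambda)-4\lambda a^\lambda\cdot(a-a^\lambda)+c\lambda T\sum_{i,j}\Delta_{ij}.$$

By (4),

$$\tfrac\lambda2\|s\|^2\ge2\lambda|a|^2\ge2\lambda|a^\lambda|^2+4\lambda a^\lambda\cdot(a-a^\lambda).$$

Adding these inequalities and using (7) gives $\Delta_{ij}\le CE^2/T$.

Now let $\epsilon_{ij}=+1$ and $z=z_{ij}$; the other sign is symmetric. The quantity $\Delta_{ij}$ is the sum of the nonnegative terms $\sigma_+-\sigma_{\rm base}(z)$ and $a_+-s(z)$. Since $s(z)\le a_+\phi(z-p)+CE$, we get $a_+(1-\phi(z-p))=o(T)$. So $z-p\to0$.

On $[p-1,p+1]$ the function $r-a_-\phi_q$ has derivative $O(E)$. This follows from (3), from $|\phi'|\le\phi$, and from the bound $a_-\phi(p-q)\le CE^2/T$ given by (7). Also $1-\phi(u)\ge cu^2$ for $|u|\le1$. Therefore

$$CE^2/T\ \ge\ s(p)-s(z)\ \ge\ cT|z-p|^2-CE|z-p|,$$

which gives $|z-p|\le CE/T$.

For a sigmoidal base, $\Delta_{ij}\to0$ implies $\sigma_{\rm base}(z)\to\sigma_+$. This forces $z\to+\infty$, and hence $p\to+\infty$. □

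*Proof of Proposition 9.* Let $g=(T+C_2\tau)(\phi_{2\tau}-\phi_{-2\tau})/\|w\|_1$. Apply Lemma 4 to $\sigma_{\rm base}+g$ with $t_{ij}=2\tau\epsilon_{ij}$. The base contributes $O(\tau)$ to each feature, so all margins exceed $T$ if $C_2$ is large. Hence $\min J_\lambda\le(4+o(1))\lambda T^2/\|w\|_1^2$.

For a minimizer put $\hat s=\|w\|_1s/T$. Then $\|\hat s\|^2\le8+o(1)$, and the margin bound in (12) holds.

Let $i,i'$ attain the minimum in the definition of $\kappa$. By (3),

$$|\sigma_{\rm base}(z_{ij})-\sigma_{\rm base}(z_{i'j})|\le\kappa\big(\operatorname{Lip}(\sigma_{\rm base})+\tfrac12\|s\|\big).$$

Adding the margins of these two samples gives

$$2T-o(T)\le\|w\|_1\big(a_++a_-+\tfrac\kappa2\|s\|\big).$$

So $\sup\hat s-\inf\hat s\ge2-\sqrt2\kappa-o(1)$. By (3) again,

$$\inf_{p,q}\|\hat s-\phi_p+\phi_q\|^2\le\|\hat s\|^2-8(\sup\hat s-\inf\hat s)+8\le8\sqrt2\,\kappa+o(1).\qquad\square$$

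*Proof of Theorem 13.* The solution set of (10) is compact. By admissibility there is $\theta>0$ such that all entries of all solutions have modulus at least $2\theta$. Let $\mathcal C$ be the set of $s\in H^2$ whose own last-layer knots satisfy:

- (a) $\epsilon_ks(z_{ij})\ge\theta T$ for $(i,j)\in C_k$;
- (b) $z_{ij}\le z_{i'j'}$ for $(i,j)\in C_k$ and $(i',j')\in C_{k+1}$.

This set is weakly sequentially closed. Given (a), the inequalities in (b) are strict, because $s$ has opposite signs at the two knots. The sets belonging to different patterns are disjoint: reading the knots from left to right, the blocks are the maximal runs on which $s$ has constant sign.

*A competitor.* Fix a solution $\xi$ of (10). For $(i,j)\in C_k$ choose $u_{ij}$ with $\beta_k\phi(u_{ij})=|\xi_{ij}|$. Put

$$g=T\sum_k\epsilon_k\beta_k\phi_{2k\tau},\qquad t_{ij}=2k\tau+u_{ij}.$$

Then $g(t_{ij})=T\xi_{ij}+o(1)$, $\|g\|^2=4T^2|\beta|^2+O(\tau)$, and $g$ is uniformly bounded on $U$. Lemma 4, applied to $\sigma_{\rm base}+g$, gives $g+\eta\in\mathcal C$ with $\|\eta\|\le C\tau$ and all margins at least $T-C$. So $J_\lambda$ has a minimizer $s$ over $\mathcal C$, and

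$$J_\lambda(s)\le2\lambda T^2\big(|\beta|^2+o(1)\big).\tag{15}$$

*The constraints are inactive.* Put $\hat\xi_{ij}=s(z_{ij})/T$. By (12), the training error is zero and $M_{y_i}(\hat\xi_{i\cdot})\ge1-o(1)$.

Let $p_k$ maximize $|s|$ among the knots of $C_k$, and let $D_k$ be its distance from $\{s=0\}$. The points $p_1<\dots<p_K$ carry alternating signs, so they lie in different components of $\{s\ne0\}$. Lemma 3 and (15) give

$$\sum_k\frac{\beta_k(\hat\xi)^2}{1-\frac12e^{-2D_k}}\le\frac{\|s\|^2}{4T^2}\le|\beta|^2+o(1).\tag{16}$$

Thus $\hat\xi$ is bounded and all its limit points solve (10). In particular $|\hat\xi_{ij}|>\theta$ for small $\lambda$. So $s$ is interior to $\mathcal C$, and it is a local minimizer on $H^2$.

*The shape.* We have $\beta(\hat\xi)\to\beta$, and every $\beta_k$ is positive. Hence (16) forces $D_k\to\infty$, and so $p_{k+1}-p_k\to\infty$. By (3),

$$\Big\|\frac sT-\sum_k\epsilon_k\beta_k\phi_{p_k}\Big\|^2=\frac{\|s\|^2}{T^2}-8\,\beta\cdot\beta(\hat\xi)+4|\beta|^2+o(1)\to0.\qquad\square$$

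*Proof of Corollary 14.* Consider a pattern in which each block $C_k$ involves a single sample and consists of pairs with $\epsilon_{ij}=\epsilon_k$. Program (10) then splits over the samples. Put $\alpha_k=\sum_{(i,j)\in C_k}|w_j|$. For sample $i$, with $k$ running over its blocks, feasibility implies

$$1\le\sum_j|w_j||\xi_{ij}|\le\sum_k\alpha_k\beta_k(\xi).$$

By Cauchy–Schwarz, the unique solution has $|\xi_{ij}|=\alpha_k/\sum_{k'}\alpha_{k'}^2>0$ on $C_k$. So the pattern is admissible.

With balanced classes there are $nm/2$ pairs of each sign. Taken as singleton blocks, they have $2((nm/2)!)^2$ alternating orders. For arbitrary class sizes, split the pairs of each sample into $m_0$ blocks of each sign and count in the same way. There are finitely many patterns, so one threshold on $\lambda$ serves for all of them. □

## Appendix B: The second-order expansion

*Proof of Lemma 10.* Restrict the four arrays to the entries $(i,1)$ for three samples of one class. There $\mathbf 1^\pm$ are constant. The determinant formed by the constant vector, $\mathsf Se^u$ and $\mathsf Se^{-u}$ is a polynomial in the first row of $W_2$. It is nonzero at the row $(1,0,\dots,0)$, because a nontrivial combination of $1,e^u,e^{-u}$ has at most two real zeros.

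So for almost every $W_2$, a linear relation among the four arrays cannot involve the last two. The arrays $\mathbf 1^\pm$ are nonzero and have disjoint supports, which gives (8).

For fixed $(P,Q,A,B)$, the least-norm $\rho$ in (9) is unique and linear in these parameters. By (8), its squared norm is a positive definite quadratic form in them. The allowed parameters form a union of four closed convex sets, none containing the origin, and the form has exactly one minimizer on each. Finally, if $P,Q>1$ then $A=B=0$, and scaling down lowers the cost. □

*Proof of Theorem 11.* We use the locally uniform limits

$$\frac{\phi(u-p)}{\phi(p)}\to e^u\quad(p\to+\infty),\qquad\frac{\phi(u-q)}{\phi(q)}\to e^{-u}\quad(q\to-\infty).\tag{17}$$

Fix a linear right inverse $\mathsf R:\mathbb R^{n\times m}\to C_c^\infty(\mathbb R)$ of $\mathsf S$. Its range is finite-dimensional, so its elements are supported in one compact set.

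*Upper bound.* Take a solution of (9). Approximate $\rho$ in $H^2$ by a compactly supported function, and correct the error in $\mathsf S\rho$ using $\mathsf R$. This gives a compactly supported $\tilde\rho$ with $\mathsf S\tilde\rho=\mathsf S\rho$ and with $\|\tilde\rho\|^2$ as close to $\mathcal E$ as we wish.

If $A>0$, then $P=1$, and we define $\tilde p>0$ by $a_+^\lambda\phi(\tilde p)=A\tau$. Since $a^\lambda_+\sim e^\tau/\|w\|_1$, this gives $\tilde p=\tau+O(1)$. If $A=0$, put $\tilde p=P\tau+\sqrt\tau$. In both cases

$$\tilde p/\tau\to P,\qquad\tilde p\ge\tau-C,\qquad a_+^\lambda\phi(\tilde p)/\tau\to A.$$

Choose $\tilde q<0$ from $(Q,B)$ in the same way, and define $g$ by (13). Now $\nu=O(\tau/T)$. By (14) and (17), $\|g\|^2\le4|a^\lambda|^2+O(\tau)$, and $g/\tau\to Ae^u-Be^{-u}$ locally uniformly.

By the first constraint in (9), the knots $(z_{ij})$ under $\sigma_{\rm base}+g+\tau\tilde\rho$ equal $\tilde p\mathbf 1^++\tilde q\mathbf 1^-+o(\tau)$. Because $L=3$, they depend affinely on the activation, with linear part $\mathsf S$. Adding a function $\eta$ in the range of $\mathsf R$, with $\|\eta\|=o(\tau)$, therefore removes the error exactly.

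The function $\tau\tilde\rho+\eta$ vanishes at $\tilde p$ and $\tilde q$ for small $\lambda$. So it is orthogonal to $g$, and by (13) the resulting risk is $\Lambda(a^\lambda)$. Hence

$$\min J_\lambda\le j_\lambda+\tfrac\lambda2\big(\|\tilde\rho\|^2+o(1)\big)\tau^2.$$

Letting $\|\tilde\rho\|^2\to\mathcal E$ gives

$$\limsup\frac{2(\min J_\lambda-j_\lambda)}{\lambda\tau^2}\le\mathcal E.\tag{18}$$

*Lower bound and convergence.* Take any sequence of minimizers and set

$$\vartheta_\lambda=(P_\lambda,Q_\lambda,A_\lambda,B_\lambda)=\tau^{-1}\big(p,\,-q,\,a_+\phi(p),\,a_-\phi(q)\big).$$

By Theorem 8, $p\to+\infty$, $q\to-\infty$ and $\mathsf Ss=p\mathbf 1^++q\mathbf 1^-+O(1)$. With (17), this gives

$$\mathsf S(r/\tau)=P_\lambda\mathbf 1^+-Q_\lambda\mathbf 1^--A_\lambda\mathsf Se^u+B_\lambda\mathsf Se^{-u}+o(1+|\vartheta_\lambda|).$$

The left side is bounded by (7), so (8) shows that $\vartheta_\lambda$ is bounded. Pass to a subsequence with $\vartheta_\lambda\to(P,Q,A,B)$ and $r/\tau\rightharpoonup\rho$. The limit satisfies the first constraint of (9), and $A,B\ge0$.

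Since $a_+\sim e^\tau/\|w\|_1$, the number $A_\lambda$ is comparable to $e^{\tau-p}(1+p)/\tau$. Its boundedness forces $P\ge1$, and $P>1$ forces $A=0$. The same holds for $(Q,B)$. So the limit is feasible for (9). By (7) and (18), along the subsequence,

$$\mathcal E\le\|\rho\|^2\le\liminf\frac{\|r\|^2}{\tau^2},\qquad\frac{\|r\|^2}{\tau^2}\le\frac{2(\min J_\lambda-j_\lambda)}{\lambda\tau^2}\le\mathcal E+o(1).$$

Thus the limit solves (9), and both ratios tend to $\mathcal E$. Convergence of the norms makes $r/\tau\to\rho$ strong, and (17) gives $s/\tau\to f$ locally uniformly.

Every sequence has such a subsequence. The expansion of $\min J_\lambda$ and, by Lemma 10, the two asymptotic equivalences therefore hold as $\lambda\to0$. □

*Proof of Corollary 12.* Theorem 11 gives $z_2(x)/\tau\to\zeta(x)$. By (3) and (7), the logit difference is

$$\sum_jw_j\Big(a_+\phi\big(z_2^j(x)-p\big)-a_-\phi\big(z_2^j(x)-q\big)\Big)+O(\tau).$$

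A pair at distance $d$ contributes a term whose sign is its vote and whose modulus is $T^{1-d+o(1)}$. The terms with $d=\delta(x)$ have a common sign. Since $\delta(x)<1$, they dominate both the other terms and the $O(\tau)$ error. □
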